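\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Tr}{\mathcal{P}}

\title{The Complexity of Geometric Policy Iteration\\ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric policy iteration (GPI), due to Wu and De Loera, solves a discounted
Markov decision process by optimizing the action of one state at a time. Their
main theorem says that GPI matches Scherrer's bound of
$O\bigl(\frac{m}{1-\gamma}\log\frac{1}{1-\gamma}\bigr)$ iterations for policy
iteration, where $m$ is the total number of actions. We give a short proof from
a single inequality, obtained by subtracting the Bellman equations of two
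policies at a state where they agree. The argument needs no advantage function,
inverse matrix, greedy policy or policy improvement theorem, and it also covers
asynchronous updates. We further show that the bound is tight for each fixed
$\gamma\in(0,1)$, so that $m$ cannot be replaced by the number of actions per
state.
\end{abstract}

\section{Introduction}

Policy iteration~\cite{howard} is a standard way to solve a finite Markov
decision process (MDP) exactly. It ranks actions by looking one step ahead.
Wu and De Loera~\cite{wu} proposed \textbf{geometric policy iteration} (GPI),
which visits the states in turn and ranks the actions of each state by the true
values of the policies they produce. Their main result~\cite[Theorem~4]{wu}
bounds the number of sweeps by
$O\bigl(\frac{|\Ac|}{1-\gamma}\log\frac{1}{1-\gamma}\bigr)$.

Their proof adapts Scherrer's analysis of policy iteration~\cite{scherrer},
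which is the simplest earlier argument we know for a bound of this kind. That
analysis writes the difference of two value vectors as $(I-\gamma P)^{-1}$
times a vector of advantages. It uses the policy improvement theorem and the
greedy step to show that the error contracts. It then uses the norm of
$(I-\gamma P)^{-1}$ to eliminate the action with the worst advantage. Since the
switches of GPI need not be greedy, the adaptation must also compare them with
greedy switches.

Our contribution is a proof that replaces all of these tools by one fact. At a
state where two policies agree, the lead of one over the other is at most
$\gamma$ times its largest lead. Two choices make this enough. First, we compare
the action selected by GPI directly with the action of an optimal policy.
Second, we eliminate the action at the state of \emph{largest error}, so that
errors never have to be converted into advantages and back. The whole proof is
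Section~\ref{sec:theory}. It assumes only the Bellman equation of a fixed
policy and the existence of an optimal policy.

The symbol $|\Ac|$ in the bound needs a comment. In Scherrer's bound, which
Wu and De Loera set out to match, the number of actions is the total $m$ over
all states, that is, the number of state-action pairs. These pairs are also
what their proof eliminates, and this is the theorem we prove. Elsewhere
in~\cite{wu}, $\Ac$ is a set of actions shared by all states.
Section~\ref{sec:lower} shows that the bound is false if $|\Ac|$ is read in that
way, even for a random initial policy. That section is not used in the proof of
the upper bound.

\subsection{Related Work}

The plan of proving contraction and then eliminating actions is due to
Ye~\cite{ye}, and we keep it. Ye's bound was improved by Hansen, Miltersen and
Zwick~\cite{hmz}, and then independently by Scherrer~\cite{scherrer} and by
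Akian and Gaubert~\cite{ag}. Our explicit bound for GPI equals that
of~\cite[Theorem~5]{ag} for policy iteration. The recent exact algorithms of
Graur, Sidford and Tu~\cite{gst} also eliminate actions by estimating
advantages. As for lower bounds, Hansen~\cite{hansen} showed that the linear
dependence on $m$ is optimal for policy iteration. Zhong and Ye~\cite{zy} gave
an exponential lower bound for it on deterministic MDPs when $\gamma$ is not
fixed.

Our inequality is itself classical. It is one coordinate of the contraction
estimate for Bellman operators~\cite{shapley,denardo}, and what we add is that
it carries the entire analysis. Its use for policies that differ in one state
reproves the part of the line theorem of Dadashi et al.~\cite{dadashi} that GPI
needs. The monotonicity in Proposition~\ref{prop:update}(a) below is stated
in~\cite[Proposition~1]{wu}.

\section{Preliminaries}

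We consider an MDP with a finite state set $\St$, a finite nonempty action set
$\Ac_s$ at each state $s$, rewards $\Rw(s,a)$, transition probabilities
$\Tr(t\mid s,a)$ and a discount factor $\gamma\in[0,1)$. Put
$m=\sum_s|\Ac_s|$. Unless stated otherwise, a policy $\pi$ is deterministic,
so it selects one action $\pi(s)\in\Ac_s$ at each state. Its vector $V^\pi$ of
expected discounted rewards is the unique solution of the
\textbf{Bellman equation}
\begin{equation}\label{eq:bellman}
V^\pi(s)=\Rw(s,\pi(s))+\gamma\sum_{t\in\St}\Tr(t\mid s,\pi(s))\,V^\pi(t),
\qquad s\in\St .
\end{equation}
Inequalities between vectors are entrywise, and $\max x$ is the largest entry
of $x$. There is an \textbf{optimal policy} $\pi^*$, whose value $V^*$ satisfies
$V^*\ge V^\pi$ for every policy $\pi$, deterministic or
not~\cite[Chapter~6]{puterman}. We fix one and define the \textbf{error} of
$\pi$ by
\[
e(\pi)=\max\,(V^*-V^\pi).
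\]
Thus $e(\pi)\ge0$, with equality exactly when $\pi$ is optimal.

\subsection{Geometry of the Bellman Equation}

Let $h_{s,a}(V)=\Rw(s,a)+\gamma\sum_t\Tr(t\mid s,a)V(t)-V(s)$. Two policies
\textbf{agree} on $s$ if they select the same action $a$ there. By
Eq.~\eqref{eq:bellman}, both of their values then lie on the hyperplane
$h_{s,a}=0$. This is all the geometry we use.

In particular we do not need the structural theorem of~\cite{wu}, which
describes the set $\mathcal V$ of values of randomized policies by the cells of
these hyperplanes. We note that it follows from an observation of Wang et
al.~\cite[Theorem~3.5]{wang}. A vector $V$ is in $\mathcal V$ exactly when, at
each $s$, some convex combination of the $h_{s,a}(V)$ is zero, that is,
$\min_a h_{s,a}(V)\le0\le\max_a h_{s,a}(V)$. This depends only on signs. Hence
$\mathcal V$ and its complement are unions of cells, and so is the intersection
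$\partial\mathcal V$ of their closures.

\section{The Analysis of Geometric Policy Iteration}

Given a policy $\pi$ and a state $s$, the \textbf{candidates} are the policies
that agree with $\pi$ on every state other than $s$. They include $\pi$ itself.
An \textbf{update} at $s$ replaces $\pi$ by a candidate $\pi'$ such that
\begin{equation}\label{eq:rule}
V^{\pi'}(s)\ge V^\delta(s)\qquad\text{for every candidate }\delta ,
\end{equation}
with ties broken arbitrarily. An \textbf{iteration} updates all states in turn.
GPI starts from any policy $\pi_0$ and iterates until its policy is optimal.
We write $\pi_k$ for the policy after $k$ iterations.

Wu and De Loera compute the numbers $V^\delta(s)$ with the Sherman--Morrison
formula. This affects only the cost of an update.
Appendix~\ref{app:formula} checks that their formula implements
rule~\eqref{eq:rule}.

\subsection{Theoretical Guarantees}\label{sec:theory}

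We begin with the inequality on which everything rests.

\begin{lemma}\label{lem:agree}
If two policies $\delta$ and $\pi$ agree on $s$, then
\[
(V^\delta-V^\pi)(s)\le\gamma\max\,(V^\delta-V^\pi).
\]
In particular, a positive maximum of $V^\delta-V^\pi$ is attained only at states
where $\delta$ and $\pi$ disagree.
\end{lemma}

\begin{proof}
Subtract the two Bellman equations at $s$. The rewards cancel, leaving $\gamma$
times a weighted average of the entries of $V^\delta-V^\pi$. The second claim
follows since $\gamma<1$.
\end{proof}

Next we apply it to a single update.

\begin{proposition}\label{prop:update}
If an update at $s$ replaces $\pi$ by $\pi'$, then
\[
\text{\upshape(a)}\ \ V^{\pi'}\ge V^\pi,
\qquad\qquad
\text{\upshape(b)}\ \ (V^*-V^{\pi'})(s)\le\gamma\,e(\pi').
\]
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{lem:agree}, a positive maximum of $V^\pi-V^{\pi'}$ would be
attained at $s$, contrary to~\eqref{eq:rule}.

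(b) Let $\delta$ be the candidate with $\delta(s)=\pi^*(s)$, and put
$d=(V^{\pi'}-V^\delta)(s)$. By~\eqref{eq:rule}, $d\ge0$. No entry of
$V^{\pi'}-V^\delta$ exceeds $d$, again because a positive maximum is attained
at $s$. Lemma~\ref{lem:agree} for $\pi^*$ and $\delta$ now gives
\[
(V^*-V^{\pi'})(s)+d=(V^*-V^\delta)(s)
\le\gamma\max\,(V^*-V^\delta)\le\gamma\,e(\pi')+\gamma d .
\]
Since $\gamma d\le d$, the claim follows.
\end{proof}

Let $L$ be the least positive integer with $\gamma^L<1-\gamma$. If $\gamma=0$
then $L=1$. Otherwise $\log\gamma<-(1-\gamma)$ gives
$L\le\bigl\lceil\frac{1}{1-\gamma}\log\frac{1}{1-\gamma}\bigr\rceil$.

\begin{theorem}\label{thm:main}
From any initial policy, GPI reaches an optimal policy within $(m-|\St|)L$
iterations. For $0<\gamma<1$ this is at most
\[
(m-|\St|)\left\lceil\frac{1}{1-\gamma}\log\frac{1}{1-\gamma}\right\rceil .
\]
\end{theorem}

\begin{proof}
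Fix a state $s$, and let $\pi'$ be the policy just after $s$ is updated on the
way from $\pi_k$ to $\pi_{k+1}$. By Proposition~\ref{prop:update}, we have
$V^{\pi_k}\le V^{\pi'}\le V^{\pi_{k+1}}$ and
\[
(V^*-V^{\pi_{k+1}})(s)\le(V^*-V^{\pi'})(s)\le\gamma\,e(\pi')\le\gamma\,e(\pi_k).
\]
Hence $e(\pi_{k+1})\le\gamma\,e(\pi_k)$.

Whenever $\pi_k$ is not optimal, choose a state $s$ with
$(V^*-V^{\pi_k})(s)=e(\pi_k)$, and label $k$ with the pair $(s,\pi_k(s))$. Let
$\delta$ be any policy that uses this pair. Lemma~\ref{lem:agree} and
$V^\delta\le V^*$ give $(V^\delta-V^{\pi_k})(s)\le\gamma\,e(\pi_k)$, so
\[
e(\delta)\ge(V^*-V^\delta)(s)\ge(1-\gamma)\,e(\pi_k)>\gamma^L e(\pi_k).
\]
Therefore the pair is used neither by $\pi^*$ nor by any $\pi_j$ with
$j\ge k+L$. So there are at most $m-|\St|$ different labels, and each occurs at
most $L$ times. Thus $\pi_k$ fails to be optimal for at most $(m-|\St|)L$
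indices $k\ge0$.
\end{proof}

\subsection{Asynchronous Updates}

The asynchronous version of GPI in~\cite{wu} updates the states along an
arbitrary sequence. Divide that sequence into consecutive \emph{rounds}, each
ending as soon as every state has occurred in it. The proof of
Theorem~\ref{thm:main} used only that each state is updated at least once
between $\pi_k$ and $\pi_{k+1}$. Hence asynchronous GPI holds an optimal policy
after $(m-|\St|)L$ rounds.

\section{A Worst-Case Family}\label{sec:lower}

If all states share an action set $\Ac$, Theorem~\ref{thm:main} gives
$|\St|(|\Ac|-1)L$ iterations. We show that this is tight up to a factor
depending only on $\gamma$. In particular, no bound in terms of $\gamma$ and
the number of actions per state alone can hold.

\begin{proposition}\label{prop:lower}
Let $0<\gamma<1$ and $n,q\ge2$. There is an MDP with $n+1$ states and $q$
actions per state on which GPI needs at least $n(q-1)/2$ iterations from some
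initial policy. From a uniformly random initial policy it needs at least
$n(q-1)/4$ iterations in expectation.
\end{proposition}

\begin{proof}
The states are updated in the order $1,\dots,n+1$. States $1,\dots,n$ form a
directed cycle, and state $n+1$ is absorbing with reward $0$. At a state
$i\le n$, action $a\in\{0,\dots,q-1\}$ moves to the next state of the cycle with
probability $p_a=1/(a+1)$, and to $n+1$ otherwise. Action $0$ has \emph{rank}
$0$ and reward $0$. Action $a\ge1$ has rank $\rho=(a-1)n+i$ and reward
$-K^\rho$, where $K$ is large. Positive ranks are distinct, and action $a$ at
state $n$ has rank $an$. We have $V^*=0$, and a policy that uses a positive rank
is not optimal.

We first determine the updates. Suppose that $i\le n$ is updated while the
largest rank in use at the other states of the cycle is $T\ge1$. We claim that
GPI selects the action of largest rank below $T$. Following the process once
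around the cycle shows that the candidate with action $a$ has a value $v_a$ at
$i$ satisfying
\[
v_a=\Rw(i,a)+p_a(-\alpha+\beta v_a),
\qquad\text{so}\qquad
v_a=\frac{\Rw(i,a)-p_a\alpha}{1-p_a\beta}.
\]
Here $-\alpha$ is the expected discounted reward collected at the other states
during this trip, and $\beta<1$ is $\gamma^n$ times the probability of
completing it, both given that the first move stays on the cycle. Neither
depends on $a$. Moreover, $\beta$ does not depend on $K$, while $\alpha$ is a
polynomial in $K$ of degree $T$ with a leading coefficient $\kappa>0$. As
$K\to\infty$,
\[
\frac{v_a}{K^T}\longrightarrow
\begin{cases}
-\infty & \text{if $a$ has rank above $T$,}\\[2pt]
-\kappa/(a+1-\beta) & \text{if $a$ has rank below $T$.}
\end{cases}
\]
No action at $i$ has rank $T$, and the finite limit increases strictly with $a$.
There are finitely many policies and states, so a single large $K$ makes the
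claim hold for all of them.

Now let $T$ be the largest rank in use at states $2,\dots,n$ when an iteration
starts. Suppose that $T>0$ and that state $i$ holds it. By the claim, states
$1,\dots,i-1$ in turn select ranks below $T$, and state $i-1$ selects $T-1$. If
$i\ge3$, the iteration therefore lowers $T$ by at most one. If $i=2$, each of
the states $2,\dots,n$ in turn finds $T-1$ as the largest rank elsewhere. State
$n$ then selects $T-2$, which is a multiple of $n$. In both cases the iteration
lowers $T$ by at most two.

Initially $T\ge n\,\pi_0(n)$, and an optimal policy has $T=0$. So at least
$n\,\pi_0(n)/2$ iterations are needed. Take $\pi_0(n)=q-1$ for the first
statement, and average over $\pi_0(n)$ for the second.
\end{proof}

\section{Conclusions and Future Work}

The monotonicity of GPI, the contraction of its error and the elimination of
actions all follow from comparing two policies at a state where they agree.
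This proves the bound of Wu and De Loera with an explicit constant, for any
order of updates and any tie-breaking rule. For fixed $\gamma\in(0,1)$, the
worst-case number of iterations is $\Theta(m)$. Our lower bound does not grow as
$\gamma$ approaches $1$, and we do not know whether the factor
$\frac{1}{1-\gamma}\log\frac{1}{1-\gamma}$ can be reduced for GPI.

\appendix
\section{The Selection Formula}\label{app:formula}

Let $P^\pi$ and $r^\pi$ be the transition matrix and reward vector of the
current policy. Algorithm~1 of~\cite{wu} maintains
$\mathbf Q=(I-\gamma P^\pi)^{-1}$ by Sherman--Morrison updates. For an action
$a$ at $s$, let $\mathbf 1_s$ be the unit vector at $s$ and put
\begin{align*}
\mathbf q&=\mathbf Q\mathbf 1_s, &
\mathbf w&=\gamma\bigl(\Tr(\cdot\mid s,a)-\Tr(\cdot\mid s,\pi(s))\bigr),\\
\Delta r&=\Rw(s,a)-\Rw(s,\pi(s)), &
\mathbf u&=V^\pi+\Delta r\,\mathbf q .
\end{align*}
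The algorithm selects an action that maximizes the score
$\mathbf u(s)+\mathbf q(s)\,\mathbf w^\top\mathbf u/(1-\mathbf w^\top\mathbf q)$.

Let $\delta$ be the candidate with $\delta(s)=a$. The denominator is nonzero,
because $(I-\gamma P^\delta)\mathbf q=(1-\mathbf w^\top\mathbf q)\mathbf 1_s$,
the matrix is invertible and $\mathbf q\ne0$. The Bellman equation of $\delta$
reads
$(I-\gamma P^\pi)V^\delta=r^\pi+(\Delta r+\mathbf w^\top V^\delta)\mathbf 1_s$,
so $V^\delta=\mathbf u+(\mathbf w^\top V^\delta)\,\mathbf q$. Multiplying by
$\mathbf w^\top$ gives
$\mathbf w^\top V^\delta=\mathbf w^\top\mathbf u/(1-\mathbf w^\top\mathbf q)$.
Hence the score is $V^\delta(s)$, as in rule~\eqref{eq:rule}.

\begin{thebibliography}{99}

\bibitem{ag} M.~Akian and S.~Gaubert.
Policy iteration for perfect information stochastic mean payoff games with
bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

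\bibitem{dadashi} R.~Dadashi, A.~Ali Ta\"iga, N.~Le Roux, D.~Schuurmans and
M.~G.~Bellemare. The value function polytope in reinforcement learning.
In \emph{ICML}, 2019. arXiv:1901.11524.

\bibitem{denardo} E.~V.~Denardo.
Contraction mappings in the theory underlying dynamic programming.
\emph{SIAM Review} 9(2):165--177, 1967.

\bibitem{gst} A.~Graur, A.~Sidford and T.-W.~Tu.
Randomization for faster exact optimization of discounted Markov decision
processes. arXiv:2606.05110, 2026.

\bibitem{hansen} T.~D.~Hansen.
\emph{Worst-case Analysis of Strategy Iteration and the Simplex Method}.
PhD thesis, Aarhus University, 2012.

\bibitem{hmz} T.~D.~Hansen, P.~B.~Miltersen and U.~Zwick.
Strategy iteration is strongly polynomial for 2-player turn-based stochastic
games with a constant discount factor. \emph{Journal of the ACM} 60(1), 2013.

\bibitem{howard} R.~A.~Howard.
\emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

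\bibitem{puterman} M.~L.~Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{scherrer} B.~Scherrer.
Improved and generalized upper bounds on the complexity of policy iteration.
\emph{Mathematics of Operations Research} 41(3):758--774, 2016.
arXiv:1306.0386.

\bibitem{shapley} L.~S.~Shapley. Stochastic games.
\emph{Proceedings of the National Academy of Sciences} 39(10):1095--1100, 1953.

\bibitem{wang} K.~Wang, N.~Kumar, K.~Zhou, B.~Hooi, J.~Feng and S.~Mannor.
The geometry of robust value functions. In \emph{ICML}, 2022. arXiv:2201.12929.

\bibitem{wu} Y.~Wu and J.~A.~De Loera.
Geometric policy iteration for Markov decision processes.
In \emph{KDD}, 2022. arXiv:2206.05809.

\bibitem{ye} Y.~Ye.
The simplex and policy-iteration methods are strongly polynomial for the Markov
decision problem with a fixed discount rate.
\emph{Mathematics of Operations Research} 36(4):593--603, 2011.

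\bibitem{zy} H.~Zhong and Y.~Ye.
Policy iteration is not polynomial for deterministic Markov decision processes:
the price of algorithmic anarchy. arXiv:2609.40147, 2026.

\end{thebibliography}
\end{document}
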